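\documentclass[reqno]{amsart}

\usepackage{amssymb,latexsym,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Law}{\mathsf{P}}
\newcommand{\sco}{\mathfrak{s}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\begin{abstract}
This paper studies how small an abstraction of a nonlinear stochastic network can be when its accuracy is prescribed. We consider discrete-time networks with additive Gaussian noise and bounded inputs that satisfy a strict dissipativity-type matrix inequality. Each nonlinearity acts on boundedly many variables and has a Lipschitz derivative, and the input, output and noise matrices have bounded spectral norms. Given an initial state, a horizon $T$ and Gaussian measurement noise of level $\sigma>0$, we construct a time-varying abstraction that keeps a subset of the original nonlinearities and satisfies the same matrix inequality. It reproduces the law of the measured output within $\delta$ in total variation, simultaneously for all output-feedback policies. Its numbers of states, nonlinearities and noise sources are polynomial in $T$, $1/\sigma$, $1/\delta$ and the numbers of inputs and outputs, with an exponent determined by the constants in the assumptions. The bound does not involve the number of subsystems, the interconnection graph or the trace of the noise covariance. The construction freezes almost all of the noise by stochastic localization and runs in randomized polynomial time. For abstractions of this form we also prove that a polynomial dependence on $1/\sigma$ is unavoidable, and that slope restrictions without smoothness do not give polynomial size. Finally, an example shows that no size-independent guarantee of arbitrary accuracy is possible when the abstraction is driven by independent noise or additively by the noise of the network.
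\end{abstract}

\title[Polynomial-Size Abstractions of Smooth Dissipative Stochastic Networks]{Polynomial-Size Abstractions of Smooth Dissipative Networks of Stochastic Control Systems under Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
A network with thousands of noisy nonlinear components is often controlled through a handful of actuators and sensors. One would like to replace it by a small model, design a controller for that model, and know that the controller works on the network. This plan depends on a basic question. \emph{For a prescribed accuracy, is there an abstraction of the same type as the network whose size does not grow with the network?}

Reduced-order models with formal guarantees, also called infinite abstractions, are usually certified by simulation functions \cite{GP09,JP09}. Compositional constructions were given in \cite{ZRME17}, where both systems are driven by the same noise, and in \cite{ZA18}, which applies dissipativity theory to deterministic networks. Our starting point is the work of Lavaei, Soudjani and Zamani \cite{LSZ19} on dissipative networks of slope-restricted subsystems, in which the abstraction has its own independent noise. Their compositionality condition can hold for any number of subsystems. Their error bound, however, contains a weighted trace of the noise covariance, which grows with the network and is not reduced by enlarging the abstraction. Their construction also requires exact algebraic matching conditions, which in their case study amount to an equitable partition of the graph.

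Other work allows more general couplings of the two noises \cite{HSA17,vHH22}, treats partial observations with a construction for linear systems \cite{STP26}, relates a stochastic network to its noise-free counterpart \cite{SBSJS26}, or constructs deterministic nonlinear abstractions from invariance equations \cite{NGS26}; see also the survey \cite{LSAZ22}. Limits on the size of finite abstractions of deterministic systems are derived in \cite{DG25}. In model reduction, balancing and clustering are used for nonlinear networks \cite{CS21}, and interpolation is used to evaluate fewer nonlinear terms \cite{CS10}. Two results on neural networks are close in spirit to ours. The cavity calculation of \cite{Cla26} replaces a large network with random couplings by a noisy linear one at the level of covariances. In \cite{WWZ26}, feedforward layers are compressed to width $O((\log(1/\varepsilon))^{d_{\mathrm{in}}})$, where the input dimension $d_{\mathrm{in}}$ would in our setting include every noise source. We know of no earlier bound on the numbers of states, nonlinearities and noise sources that is polynomial in the accuracy and uniform over noisy networks of all sizes and topologies.

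In this paper we prove such a bound (Theorem~\ref{thm:main}). We assume a strict dissipation inequality, which follows from matrix inequalities of the type used in \cite{LSZ19}. We also assume that the nonlinearities have bounded dimension and Lipschitz derivatives, and that the inputs and the spectral norms of the input, output and noise matrices are bounded. The abstraction is the network itself, linearized along one frozen noise path except at polynomially many nonlinearities, driven by polynomially many noise sources, and projected onto a subspace. From a given initial state and over a finite horizon, no controller that reads the outputs through Gaussian measurement noise can distinguish it from the network with advantage greater than $\delta$.

Compared with \cite{LSZ19}, there are three gains. The accuracy is a free parameter and may lie far below the noise level. The size is bounded in advance, with no matching condition, partition or symmetry. The guarantee is two-sided, so that a policy optimal for the abstraction is nearly optimal for the network among output-feedback policies. On the other hand, our abstraction is time-varying and is computed from the whole network, and we do not treat full-state feedback.

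The main difficulty is that the noise has no important low-dimensional subspace that could be fixed beforehand (Proposition~\ref{prop:coupling}). We freeze the noise gradually and protect, at each moment, the few directions that the outputs could then detect. The freezing is a Gaussian instance of Eldan's stochastic localization \cite{Eld13}, and the idea of a random walk that avoids protected directions comes from discrepancy theory \cite{LM15}. Selecting directions from second moments of gradients is familiar from Bayesian dimension reduction \cite{ZCLSM22}. What we add is a proof that in a smooth dissipative network polynomially many protected directions suffice, for all policies at once. Theorem~\ref{thm:lower} shows that smoothness cannot be dropped. A similar contrast between smooth and nonsmooth activations appears in the sample complexity bounds of \cite{VSS22}.

\section{Discrete-Time Stochastic Control Systems}
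\subsection{Preliminaries}
We use Pinsker's inequality $\TV\le\sqrt{\mathrm{KL}/2}$, the chain rule for relative entropy, and the following facts, in which $g$ is a standard Gaussian vector of any dimension.
\begin{itemize}
\item[(F1)] If $\PP\{g\in\mathcal A\}\ge1/2$, then $\PP\{\mathrm{dist}(g,\mathcal A)>u\}\le e^{-u^2/2}$ for $u\ge0$. If $f$ is real-valued and $1$-Lipschitz, then $\Var f(g)\le1$ \cite{Led01}.
\item[(F2)] Every law $\mu$ has a coupling with the law of $g$ whose mean squared distance is at most $2\,\mathrm{KL}(\mu\,\|\,\mathcal N(0,I))$ \cite{Tal96}. The coupling can be chosen measurably in $\mu$ \cite[Corollary 5.22]{Vil09}.
\item[(F3)] If $g$ and $g'$ are jointly Gaussian standard vectors and $\|\EE\,g'g^\top\|^2\le h$, then $\Var\EE[f(g)\,|\,g']\le h\Var f(g)$ \cite[Chapter 10]{Jan97}.
\item[(F4)] A continuous local martingale that starts at $0$ and has total quadratic variation at most $v$ falls below $-\eta<0$ with probability at most $e^{-\eta^2/(2v)}$ \cite[Chapter IV]{RY99}.
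\end{itemize}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_M^2=x^\top Mx$. Stacked vectors are written $[x_1;\ldots;x_N]$, and a signal without a time argument is stacked over time. The total variation distance $\TV$ is the largest difference between the probabilities of an event.

\subsection{A Class of Nonlinear Networks}
We consider systems
\begin{equation}\label{eq:sys}
\Sigma:\left\{\begin{array}{l}x(k+1)=Ax(k)+E\varphi(Fx(k))+B\nu(k)+R\varsigma(k),\\ y(k)=Cx(k),\end{array}\right.
\end{equation}
with a given initial state $x(0)\in\R^n$ and output $y(k)\in\R^q$. The input $\nu(k)$ lies in the closed unit ball $U$ of $\R^m$, and the $\varsigma(k)$ are independent standard Gaussian vectors in $\R^r$. The nonlinearity has $N$ components,
$$\varphi(v)=[\varphi_1(v_1);\ldots;\varphi_N(v_N)],\qquad\varphi_i:\R^{n_0}\to\R^{n_0}.$$
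We write $E_i$ and $F_i$ for the corresponding block columns of $E$ and block rows of $F$. For $S\subseteq\{1,\ldots,N\}$, the symbols $E_S$, $F_S$ and $\varphi_S$ collect the blocks indexed by $S$.

\begin{assumption}\label{as}
There are constants $0<\kappa<1$ and $\beta\ge1$ such that:
\begin{itemize}
\item[(a)] $\|Ax+Ep\|^2+\|Fx\|^2\le\kappa^2\|x\|^2+\|p\|^2$ for all $x$ and $p$;
\item[(b)] every $\varphi_i$ is $1$-Lipschitz;
\item[(c)] every $\varphi_i$ is differentiable and its Jacobian $\varphi_i'$ is $\beta$-Lipschitz;
\item[(d)] $\|B\|,\|C\|,\|R\|\le\beta$.
\end{itemize}
\end{assumption}

Section~\ref{sec:comp} derives (a) and (b) from conditions on the subsystems. Since (d) involves spectral norms only, every subsystem may carry its own noise of unit strength. An input applied with unit gain to all $N$ subsystems has $\|B\|=\sqrt N$ and is not covered uniformly in $N$.

Fix a horizon $T\ge1$ and $\sigma\in(0,1)$. The \emph{measured output} is
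\begin{equation}\label{eq:meas}
z(k)=y(k)+\sigma\vartheta(k),\qquad k=1,\ldots,T,
\end{equation}
where the $\vartheta(k)$ are further independent standard Gaussian vectors. This noise may come from the sensors or be added by the controller.

\begin{definition}
A policy $\pi$ is a sequence of Borel maps $\nu(k)=\pi_k(z(1),\ldots,z(k))\in U$, $0\le k<T$. The law of $z=[z(1);\ldots;z(T)]$ under $\pi$ is denoted by $\Law^\pi$.
\end{definition}

Policies may have unlimited memory and need not be continuous. Our guarantees extend to randomized policies by conditioning on their random seed.

\section{Sparse Abstractions and Their Accuracy}
We first describe the abstractions to be constructed.

\begin{definition}\label{def:abs}
A sparse abstraction of $\Sigma$ is a system
\begin{equation*}
\widehat\Sigma:\left\{\begin{array}{l}\hat x(k+1)=\hat A_k\hat x(k)+\hat E\big[\varphi_S(\bar v(k)+\hat F\hat x(k))-\varphi_S(\bar v(k))\big]+\hat B\nu(k)+\hat R_k\hat\varsigma(k),\\ \hat y(k)=\bar y(k)+\hat C\hat x(k),\qquad\hat x(0)=0,\end{array}\right.
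\end{equation*}
where $S\subseteq\{1,\ldots,N\}$, the vectors $\bar v(k)$ and $\bar y(k)$ are deterministic, $\bar y(0)=y(0)$, and the $\hat\varsigma(k)$ are independent standard Gaussian vectors. Every triple $(\hat A_k,\hat E,\hat F)$ must satisfy Assumption~\ref{as}(a) with the same $\kappa$, and $\|\hat B\|,\|\hat C\|,\|\hat R_k\|\le\beta$. The size of $\widehat\Sigma$ is $\max\{\dim\hat x(k),|S|,\dim\hat\varsigma(k)\}$.

Let $\widehat\Law^\pi$ be the law of its output, measured as in \eqref{eq:meas}, in closed loop with $\pi$. We say that $\widehat\Sigma$ has accuracy $\delta$ if $\TV(\Law^\pi,\widehat\Law^\pi)\le\delta$ for every policy $\pi$.
\end{definition}

The following theorem is the main result of the paper.

\begin{theorem}\label{thm:main}
For all $\kappa$, $\beta$ and $n_0$ there is a constant $c$ with the following property. Let $\Sigma$ satisfy Assumption~\ref{as}, let $T\ge1$ and $\sigma,\delta\in(0,1)$, and put
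$$\Lambda:=\frac{2mqT}{\sigma\delta}.$$
Then $\Sigma$ has a sparse abstraction of accuracy $\delta$ and size at most $\Lambda^c$, whatever the values of $n$, $N$ and $r$.

A randomized algorithm finds such an abstraction with probability at least $1-\delta$. It uses a number of real arithmetic operations, evaluations of $\varphi_i$ and $\varphi_i'$, Gaussian or uniform samples, and symmetric eigendecompositions that is polynomial in $n$, $N$, $r$ and $\Lambda^c$.
\end{theorem}

Section~\ref{sec:constr} presents the construction, and all proofs are collected in the Appendix. From now on $c,c_1,c_2,\ldots$ depend only on $\kappa$, $\beta$ and $n_0$, and $c$ may change from line to line. Since $\Lambda\ge2$, constant factors can be absorbed in $\Lambda^c$.

One abstraction serves all policies, including those designed from it. Hence a policy that maximizes the probability of a property of $z$ on $\widehat\Sigma$ is within $2\delta$ of optimal on $\Sigma$, and it is applied without an interface. For the outputs $y$ themselves we obtain a guarantee of the form used in \cite{LSZ19}.

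\begin{corollary}\label{cor:close}
Let $\Sigma$ satisfy Assumption~\ref{as}, let $\varepsilon,\delta\in(0,1)$, and take $\sigma=\varepsilon/\sqrt{8q\log(2qT/\delta)}$. Let $\widehat\Sigma$ be given by Theorem~\ref{thm:main}. For every policy, the two closed loops can be coupled so that
\begin{equation}\label{eq:close}
\PP\Big\{\max_{0\le k\le T}\|y(k)-\hat y(k)\|\ge\varepsilon\Big\}\le3\delta.
\end{equation}
Consequently, for every Borel set $\mathcal S$ of output sequences,
$$\PP\{\hat y\in\mathcal S^-\}-3\delta\le\PP\{y\in\mathcal S\}\le\PP\{\hat y\in\mathcal S^+\}+3\delta.$$
Here $\mathcal S^+$ is the open $\varepsilon$-neighbourhood of $\mathcal S$ for the distance in \eqref{eq:close}, and $\mathcal S^-$ is the set of sequences whose open $\varepsilon$-ball lies in $\mathcal S$.
\end{corollary}

In particular, $\mathcal S$ may be the set of sequences that satisfy a syntactically co-safe LTL formula by time $T$, as in \cite[Section 6]{LSZ19}.

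\section{Abstractions for Interconnected Systems}\label{sec:comp}
Consider $N$ subsystems
$$x_i(k+1)=\mathsf A_ix_i(k)+\mathsf E_if_i(\mathsf F_ix_i(k))+\mathsf B_i\nu(k)+\mathsf D_iw_i(k)+\mathsf R_i\varsigma_i(k)$$
with independent standard Gaussian noises, coupled by $[w_1;\ldots;w_N]=M[\mathsf C_1x_1;\ldots;\mathsf C_Nx_N]$. Let $f_i:\R\to\R$ have an $L_i$-Lipschitz derivative with values in $[0,b_i]$, where $0<b_i<\infty$.

\begin{proposition}\label{prop:local}
Suppose that there are $\kappa\in(0,1)$, matrices $\tilde M_i\succ0$, quadratic forms $s_i$ and weights $\mu_i>0$ such that
\begin{equation}\label{eq:local}
\|\mathsf A_ix+\mathsf E_ip+\mathsf D_iw\|_{\tilde M_i}^2\le\kappa^2\|x\|_{\tilde M_i}^2-2p\,\mathsf F_ix+\tfrac2{b_i}p^2+s_i(w,\mathsf C_ix)
\end{equation}
for all $x,p,w$, and
\begin{equation}\label{eq:global}
\sum_{i=1}^N\mu_is_i\big((Mu)_i,u_i\big)\le0\quad\text{for all }u=[u_1;\ldots;u_N].
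\end{equation}
In the coordinates $\sqrt{\mu_i}\tilde M_i^{1/2}x_i$, the network has the form \eqref{eq:sys} with $n_0=1$ and satisfies Assumption~\ref{as}(a),(b). Moreover, $\varphi_i'$ has Lipschitz constant $L_i(2/b_i)^{3/2}\mu_i^{-1/2}$, and $\|R\|=\max_i\sqrt{\mu_i}\|\tilde M_i^{1/2}\mathsf R_i\|$.
\end{proposition}

Condition \eqref{eq:local} consists of the first three block rows and columns of the inequality in \cite[Assumption 1]{LSZ19}, with the local feedback absorbed in $\mathsf A_i$ and $\mathsf E_i$. Condition \eqref{eq:global} is the matrix inequality of \cite[Theorem 4.2]{LSZ19}. None of the equalities that relate the concrete and abstract systems there is needed. If the local data range over a fixed finite library and $\|B\|,\|C\|$ stay bounded, then $\beta$ does not depend on $N$.

Because the accuracy holds for all policies, sparse abstractions can themselves be interconnected through their measured outputs. No gain condition is required for this.

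\begin{corollary}\label{cor:comp}
Let $\Sigma^1,\ldots,\Sigma^J$ have independent noises and sparse abstractions of accuracies $\delta_1,\ldots,\delta_J$ over the horizon $T$. Let the input of each system at time $k$ be any Borel function, with values in its input ball, of the measured outputs of all systems up to time $k$. Replacing every system by its abstraction changes the joint law of the measured outputs by at most $\sum_j\delta_j$ in total variation.
\end{corollary}

\section{Construction of Sparse Abstractions}\label{sec:constr}
Assumption~\ref{as} is in force throughout this section. Put $D=qT$ and $b=\beta/(1-\kappa)$. Let $Y(\varsigma,\nu)=[y(1);\ldots;y(T)]\in\R^D$ be the output generated by $\varsigma\in\R^{rT}$ and $\nu\in U^T$. Along this trajectory define
$$J(k)=A+E\varphi'(Fx(k))F,\qquad\Phi(t,s)=J(t-1)\cdots J(s),\qquad\Phi(s,s)=I.$$

A \emph{noise model} is a pair $(a,Q)$ with $\|Q\|\le1$, where $Q$ is block diagonal with one block per time step. It stands for the noise $\varsigma=a+Qg$ with $g$ standard Gaussian. The original noise is the model $(0,I)$. Let $\gamma$ be the density of $\mathcal N(0,\sigma^2I_D)$ and put
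$$p_{a,Q}(z\,|\,\nu)=\EE\,\gamma\big(z-Y(a+Qg,\nu)\big).$$
The closed-loop law $\Law^\pi_{a,Q}$ of $z$ has density $p_{a,Q}(z\,|\,\pi(z))$.

\subsection{Sensitivities of Dissipative Networks}
A sensitivity vector of bounded norm has few large entries, but their positions depend on the noise and on the input. The first lemma confines them, on average, to a deterministic set of polynomial size.

\begin{lemma}\label{lem:loc}
Fix a noise model $(a,Q)$, times $0\le s\le t\le T$, a vector $e\in\R^n$ with $\|e\|\le1$, and $\theta\in(0,1/2]$. Define $\omega_i=\omega_i(g,\nu)$ by one of the formulas
\begin{itemize}
\item[(i)] $\omega_i=E_i^\top\Phi(t,s)^\top e$, with $\Phi$ taken along $(a+Qg,\nu)$;
\item[(ii)] $\omega_i=\int_0^1F_i\Phi^\lambda(t,s)e\,d\lambda$, with $\Phi^\lambda$ taken along $(a+\lambda Qg,\lambda\nu)$.
\end{itemize}
Then there is a set $S$ with $|S|\le\theta^{-c_1}$ and
$$\EE\sup_{\nu\in U^T}\sum_{i\notin S}\|\omega_i\|^4\le\theta.$$
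\end{lemma}

Let $C_\alpha$ denote row $\alpha$ of $C$. For a set $S$ define
$$\cL_S(\varsigma)=\sum_{\alpha=1}^q\ \sum_{0\le k<t\le T}\ \sup_{\nu\in U^T}\sum_{i\notin S}\|E_i^\top\Phi(t,k+1)^\top C_\alpha^\top\|^4.$$
Let $G_S(\varsigma)$ be the Jacobian of $[Y;F_Sx(0);\ldots;F_Sx(T-1)]$ with respect to $\varsigma$ at $\nu=0$, and put $\cM_S=G_S^\top G_S$. The next lemma bounds the Fisher information that a closed loop carries about a shift of the noise. The bound does not involve the policy.

\begin{lemma}\label{lem:score}
Let $(a,Q)$ be a noise model, let $\|\Gamma\|\le1$, and put $\sco(z,\nu)=\Gamma^\top\nabla_a\log p_{a,Q}(z\,|\,\nu)$. For every set $S$ and every policy $\pi$,
\begin{equation}\label{eq:score}
\int\|\sco(z,\pi(z))\|^2\,d\Law^\pi_{a,Q}(z)\le\Lambda^{c_2}\min\Big\{\|\Gamma\|^2,\ (\EE\cL_S)^{1/8}+\|\Gamma^\top(\EE\cM_S)\Gamma\|^{1/4}\Big\},
\end{equation}
where the expectations on the right refer to $\varsigma=a+Qg$.
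\end{lemma}

\subsection{Freezing the Noise}\label{sec:freeze}
For a parameter $\theta\in(0,1/2]$ set
$$H=2n_0b^4DT^2\theta^{-c_1},\qquad h=(\theta/H)^2,\qquad j_*=\lceil(2/h)\log(1/\theta)\rceil.$$
Let $W$ be a Brownian motion in $\R^{rT}$. We define noise models $(a_\tau,Q_\tau)$, starting from $(0,I)$, in stages $j=0,\ldots,j_*$. Stage $j$ begins at $\tau=jh$. It has length $h$ if $j<j_*$, and the last stage has length $1$ and ends at $\tau_*=j_*h+1$.

At the beginning of stage $j$ we choose a block diagonal orthogonal projection $\Pi_j$, whose range is protected, and put $\Gamma_j=Q_{jh}(I-\Pi_j)$. During the stage,
\begin{equation}\label{eq:freeze}
a_\tau=a_{jh}+\Gamma_j(W_\tau-W_{jh}),\qquad Q_\tau=Q_{jh}\big(\Pi_j+\sqrt{1-(\tau-jh)}\,(I-\Pi_j)\big).
\end{equation}
For $j<j_*$ the projection is obtained from the model $(a_{jh},Q_{jh})$ as follows.
\begin{enumerate}
\item Let $S_j$ be the union of the sets from Lemma~\ref{lem:loc}(i) with $s=k+1$ and $e=C_\alpha^\top/\beta$, over all $\alpha$ and $0\le k<t\le T$.
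\item Take $\bar M_j\succeq0$ with trace at most $H$ and $\|\bar M_j-\EE\cM_{S_j}\|\le\theta$. The Appendix shows that $\EE\cM_{S_j}$ itself qualifies.
\item Split each eigenvector of $Q_{jh}^\top\bar M_jQ_{jh}$ with eigenvalue above $\theta$ into its $T$ time blocks, and let $\Pi_j$ project onto the span of all the pieces.
\end{enumerate}
In the last stage, $\Pi_{j_*}$ is the spectral projection of $Q_{j_*h}^\top Q_{j_*h}$ for the eigenvalues above $(1-h)^{j_*/2}$. The final model is denoted by $(a_*,Q_*)$.

\begin{theorem}\label{thm:noise}
For a suitable $\theta=\Lambda^{-c}$, the matrix $Q_*$ has rank at most $2TH/\theta$, which is polynomial in $\Lambda$. With probability at least $1-\delta/10$,
$$\TV(\Law^\pi,\Law^\pi_{a_*,Q_*})\le\delta/2\qquad\text{for all policies }\pi.$$
\end{theorem}

\subsection{Removing Nonlinearities and States}
Once the noise has low rank, most nonlinearities are excited so weakly that they can be replaced by their tangents. The remaining system moves in a small subspace.

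\begin{theorem}\label{thm:lin}
Let $(a,Q)$ be a noise model with $\rank Q\le d_0$, where $d_0\ge1$ is an integer. There is a sparse abstraction of size at most $(\Lambda d_0)^c$ such that $\TV(\Law^\pi_{a,Q},\widehat\Law^\pi)\le\delta/2$ for all policies $\pi$.
\end{theorem}

\section{Lower Bounds on the Size}
The next theorem shows that the polynomial in Theorem~\ref{thm:main} cannot be replaced by a polylogarithm, and that Assumption~\ref{as}(c) cannot be omitted. Both parts concern sparse abstractions.

\begin{theorem}\label{thm:lower}
Let $\kappa=1/2$, $\beta=2$ and $m=q=n_0=1$. Each of the following statements holds along a sequence $\sigma\to0$.
\begin{itemize}
\item[(i)] For $T=2$, there is a system satisfying Assumption~\ref{as} whose sparse abstractions of accuracy $1/4$ all have size at least $\sigma^{-1/8}$.
\item[(ii)] For some $T=O(\log(1/\sigma))$, there is a system satisfying Assumption~\ref{as}(a),(b),(d) whose sparse abstractions of accuracy $1/4$ all have size at least $\exp(c_0\log^2(1/\sigma))$, where $c_0>0$ is an absolute constant.
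\end{itemize}
\end{theorem}

\section{Case Study}
We use a simple network to compare the coupling in Corollary~\ref{cor:close} with independent and common noise. Take $N$ subsystems
\begin{equation}\label{eq:cos}
x_{i1}(k+1)=2\varsigma_i(k),\qquad x_{i2}(k+1)=\cos\big(x_{i1}(k)/2\big),\qquad y(k)=\frac1{\sqrt N}\sum_{i=1}^Nx_{i2}(k).
\end{equation}
Assumption~\ref{as} holds with $\kappa=1/2$ and $\beta=2$, while the noise covariance has trace $4N$. By Corollary~\ref{cor:close}, inequality \eqref{eq:close} can be achieved for all $\varepsilon$ and $\delta$ with a size independent of $N$.

\begin{proposition}\label{prop:coupling}
There are absolute constants $\varepsilon_0,\delta_0>0$ such that the following holds for \eqref{eq:cos}. Let $\hat y$ be a Borel function of $(L\varsigma(0),\zeta)$, where $L$ is a matrix of rank at most $N/2$ and $\zeta$ is independent of $\varsigma(0)$. Then $\PP\{|y(2)-\hat y|\ge\varepsilon_0\}\ge\delta_0$.
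\end{proposition}

Consider an abstraction whose input is computed from its own history. If its noise is independent of $\varsigma$, as in \cite{LSZ19}, the proposition applies with $L=0$, whatever its dimension and dynamics. If it is driven additively by $\hat R\varsigma(k)$, the proposition applies as long as its dimension is at most $N/2$. Neither coupling can therefore give arbitrary accuracy at a size independent of $N$.

The example also explains why the freezing is gradual. Initially no direction of the noise is distinguished, since the mean gradient of $y(2)$ vanishes. Freezing all directions at once would make $y(2)$ deterministic. After a short stage of \eqref{eq:freeze}, a small random mean gradient has appeared, and the procedure can protect it before it becomes large.

\section{Discussion}
We showed that a smooth, strictly dissipative network with Gaussian noise and bounded gains behaves, for every controller using noisy output measurements over a finite horizon, like a system of polynomial size built from its own nonlinearities. That system inherits the dissipation inequality and can be computed by simulating the network and its linearization. We also gave lower bounds showing the roles of smoothness and of the coupling between the noises.

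The exponent produced by our proof is large and grows as $\kappa\to1$. We do not claim that it is optimal or that the resulting bounds are numerically useful. We do not know whether the exponent can be made absolute, or whether polynomial size can also be achieved for policies that read the full state.

\section{Appendix}
We begin with estimates used in several proofs. Assumption~\ref{as}(a),(b) implies that $\|E\|,\|F\|\le1$, that $x\mapsto Ax+E\varphi(Fx)$ is $\kappa$-Lipschitz, and that $\|\Phi(t,s)\|\le\kappa^{t-s}$. Let $x$ and $x^\circ$ be the trajectories generated by $(\varsigma,\nu)$ and $(\varsigma^\circ,\nu^\circ)$. Young's convolution inequality gives
\begin{equation}\label{eq:lip}
\Big(\sum_{k=0}^T\|x(k)-x^\circ(k)\|^2\Big)^{1/2}\le b\big(\|\varsigma-\varsigma^\circ\|+\|\nu-\nu^\circ\|\big).
\end{equation}
Thus $Y$ is $b^2$-Lipschitz in each argument. If $\varsigma=\varsigma^\circ$ and $\nu^\circ=0$, we also have $\|x(k)-x^\circ(k)\|\le b$ for every $k$. With $\Delta_{k,i}=\varphi_i'(F_ix(k))-\varphi_i'(F_ix^\circ(k))$, we have $\|\Delta_{k,i}\|\le2$ and
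\begin{equation}\label{eq:Delta}
J(k)-J^\circ(k)=\sum_iE_i\Delta_{k,i}F_i,\qquad\sum_i\|\Delta_{k,i}\|^2\le\beta^2\|x(k)-x^\circ(k)\|^2.
\end{equation}

Next, let $Y_1,Y_2:\R^D\to\R^D$ be Borel maps whose $k$-th blocks depend only on $z(1),\ldots,z(k-1)$, and let $\Law_l$ have density $\gamma(z-Y_l(z))$. The chain rule and Pinsker's inequality give
\begin{equation}\label{eq:KL}
\mathrm{KL}(\Law_1\|\Law_2)=\int\frac{\|Y_1-Y_2\|^2}{2\sigma^2}\,d\Law_1,\qquad\TV(\Law_1,\Law_2)\le\sup_z\frac{\|Y_1(z)-Y_2(z)\|}{2\sigma}.
\end{equation}
A closed loop has this form conditionally on its process noise. By convexity, the second bound may be averaged over that noise.

\begin{proof}\textbf{(Corollary~\ref{cor:close})}
Couple the two measured outputs so that they agree with probability at least $1-\delta$. Then sample the remaining variables of each closed loop from their conditional law given its measured output. In each loop,
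$$\PP\Big\{\max_k\|\sigma\vartheta(k)\|\ge\varepsilon/2\Big\}\le2qTe^{-\varepsilon^2/(8q\sigma^2)}=\delta.$$
This proves \eqref{eq:close}. Outside the event in \eqref{eq:close}, $\hat y\in\mathcal S^-$ implies $y\in\mathcal S$, and $y\in\mathcal S$ implies $\hat y\in\mathcal S^+$.
\end{proof}

\begin{proof}\textbf{(Proposition~\ref{prop:local})}
Put $v_i=\mathsf F_ix_i$, $\tilde v_i=\sqrt{\mu_ib_i/2}\,v_i$ and $\tilde p_i=\sqrt{2\mu_i/b_i}\,(p_i-b_iv_i/2)$. Then $\mu_i(2p_i^2/b_i-2p_iv_i)=\tilde p_i^2-\tilde v_i^2$. After substituting the coupling, the successor state with zero input and noise is linear in the state and in $\tilde p$. This defines $A$ and $E$ in the new coordinates, and we let $F$ map the state to $\tilde v$. Summing \eqref{eq:local} with weights $\mu_i$ and using \eqref{eq:global} gives (a).

The relation $p_i=f_i(v_i)$ becomes $\tilde p_i=\varphi_i(\tilde v_i)$ with $\varphi_i'(\tilde v_i)=2f_i'(v_i)/b_i-1\in[-1,1]$. This gives (b) and the Lipschitz constant of $\varphi_i'$. The formula for $\|R\|$ holds because $R$ is block diagonal.
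\end{proof}

\begin{proof}\textbf{(Corollary~\ref{cor:comp})}
Replace the systems one at a time. When replacing $\Sigma^j$, condition on the process and measurement noises of all the others. Their measured outputs are then causal functions of the measured output of $\Sigma^j$, and the input of $\Sigma^j$ is given by a policy. The replacement therefore costs at most $\delta_j$.
\end{proof}

\begin{proof}\textbf{(Lemma~\ref{lem:loc})}
Let $\ell=t-s$. In both cases $\sum_i\|\omega_i\|^2\le\kappa^{2\ell}$, so $S=\emptyset$ works if $\kappa^{4\ell}\le\theta$. We may therefore assume that
\begin{equation}\label{eq:ell}
\ell\le\frac{\log(1/\theta)}{4\log(1/\kappa)}.
\end{equation}
Put $K_0=16b^4$ and $K_1=2K_0^2$. We will find deterministic weights $w_i\ge0$ such that
\begin{equation}\label{eq:weights}
\sum_iw_i\le(1+n_0)^\ell,\qquad\EE\sup_\nu\|\omega_i\|^4\le8K_1^\ell w_i^2.
\end{equation}

First consider $\omega_i=F_i\Phi(t,s)e$ along $(a+Qg,\nu)$. Let $\Phi^\circ$ be taken along $(a+Qg^\circ,0)$ for an arbitrary point $g^\circ$. Expanding the product of the $J(k)$ by \eqref{eq:Delta} gives
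$$\omega_i=\sum\big[F_i\Phi^\circ(t,k_p+1)E_{l_p}\big]\Delta_{k_p,l_p}\big[F_{l_p}\Phi^\circ(k_p,k_{p-1}+1)E_{l_{p-1}}\big]\cdots\Delta_{k_1,l_1}\big[F_{l_1}\Phi^\circ(k_1,s)e\big].$$
The sum runs over all \emph{chains}, that is, over $p\ge0$, times $s\le k_1<\cdots<k_p<t$ and indices $l_1,\ldots,l_p$. The empty chain contributes the single factor $[F_i\Phi^\circ(t,s)e]$. Let $\rho_i(g^\circ)$ be the sum, over all chains, of the product of the squared Frobenius norms of the bracketed factors. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:chain}
\|\omega_i\|^2\le\rho_i(g^\circ)\prod_{k=s}^{t-1}\Big(1+\sum_l\|\Delta_{k,l}\|^2\Big).
\end{equation}
Sum the terms of $\rho_i$ over $i,l_p,\ldots,l_1$, in this order, using $\|F\Phi^\circ E_l\|_F^2\le n_0$ and $\|F\Phi^\circ e\|\le1$. Each set of $p$ times contributes at most $n_0^p$. Hence
\begin{equation}\label{eq:rho}
\sum_i\rho_i(g^\circ)\le(1+n_0)^\ell\qquad\text{for every }g^\circ.
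\end{equation}

Set $w_i=\EE\rho_i(g)$. The closed set $\mathcal A_i=\{\rho_i\le2w_i\}$ has Gaussian measure at least $1/2$. Let $d_i=\mathrm{dist}(g,\mathcal A_i)$, and apply \eqref{eq:chain} with $g^\circ$ a point of $\mathcal A_i$ nearest to $g$. By \eqref{eq:lip}, the pointwise bound following it, and \eqref{eq:Delta},
$$\sum_{k=s}^{t-1}\sum_l\|\Delta_{k,l}\|^2\le2b^4(\ell+d_i^2)\qquad\text{for every }\nu.$$
Since $1+u\le K_0\exp(u/K_0)$ for $u\ge0$, we obtain
$$\sup_\nu\|\omega_i\|^4\le4w_i^2K_0^{2\ell}\exp\big((\ell+d_i^2)/4\big).$$
By (F1), $\EE\exp(d_i^2/4)\le1+\int_0^\infty\frac u2\exp(-u^2/4)\,du=2$. This proves \eqref{eq:weights} for the present $\omega_i$.

Case (i) is the transposed argument, with the roles of $E^\top$ and $F$ exchanged. In case (ii), apply the result just proved to the model $(a,\lambda Q)$. It gives weights $w_i^\lambda$, and we put $w_i=\int_0^1w_i^\lambda\,d\lambda$. The inequalities of Minkowski and Jensen give
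$$\Big(\EE\sup_\nu\|\omega_i\|^4\Big)^{1/4}\le(8K_1^\ell)^{1/4}\int_0^1(w_i^\lambda)^{1/2}d\lambda\le(8K_1^\ell)^{1/4}w_i^{1/2},$$
so \eqref{eq:weights} holds again.

Finally, let $\theta'=\theta/(8K_1^\ell(1+n_0)^\ell)$ and take any set $S$ with
\begin{equation}\label{eq:thr}
\{i:w_i>\theta'\}\subseteq S\subseteq\{i:w_i>\theta'/3\}.
\end{equation}
Then $\sum_{i\notin S}8K_1^\ell w_i^2\le\theta$ and $|S|\le24\big(K_1(1+n_0)^2\big)^\ell/\theta$. By \eqref{eq:ell}, this is at most $\theta^{-c_1}$ for $c_1=6+\log(K_1(1+n_0)^2)/(4\log(1/\kappa))$.
\end{proof}

\begin{proof}\textbf{(Lemma~\ref{lem:score})}
We work in the closed loop, where $\nu=\pi(z)$ and $z=Y(a+Qg,\nu)+\sigma\vartheta$. Let $\nabla Y$ be the Jacobian of $Y$ with respect to $\varsigma$, with the input held fixed, evaluated at $(a+Qg,\nu)$. The conditional law of $g$ given $z$ is its Gaussian prior reweighted by $\gamma(z-Y(a+Qg,\pi(z)))$. Differentiating under the expectation therefore gives
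$$\sco=\sigma^{-1}\Gamma^\top\EE\big[\nabla Y^\top\vartheta\,\big|\,z\big].$$
Since $\|\nabla Y\|\le b^2$, we get $\EE\|\sco\|^2\le\sigma^{-2}b^4D\|\Gamma\|^2$, which is the first bound.

Let $u=\Gamma\sco/\|\sco\|$, with $u=0$ if $\sco=0$. This is a function of $z$, and $\|\sco\|=\sigma^{-1}\EE[\vartheta^\top\nabla Yu\,|\,z]$. Using $\EE\|\vartheta\|^4\le4D^2$ and $\|\nabla Yu\|\le b^2$, we find
\begin{equation}\label{eq:reduce}
\EE\|\sco\|^2\le\sigma^{-2}\,\EE\big[\|\vartheta\|^2\|\nabla Yu\|^2\big]\le2Db^3\sigma^{-2}\big(\EE\|\nabla Yu\|\big)^{1/2}.
\end{equation}

\emph{Decoupling the noise from $u$.} Let $\bar Y=\EE Y(a+Qg,0)$. By (F1) and \eqref{eq:lip}, the closed-loop output satisfies $\EE\|Y-\bar Y\|^2\le2b^4(D+T)\le4b^4D$. The mutual information of $g$ and $z$ is at most the mean relative entropy of the law of $z$ given $g$ with respect to any fixed law. Taking $\mathcal N(\bar Y,\sigma^2I)$ and using \eqref{eq:KL}, we bound it by $2b^4D/\sigma^2$. Now apply (F2) to the law of $g$ given $z$. We obtain a standard Gaussian vector $g^\circ$, \emph{independent of $z$}, such that
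\begin{equation}\label{eq:T2}
\EE\|g-g^\circ\|^2\le4b^4D/\sigma^2.
\end{equation}

\emph{Comparing the linearizations.} Let the superscript $\circ$ refer to the trajectory generated by $(a+Qg^\circ,0)$. Define $\xi(k+1)=J(k)\xi(k)+Ru(k)$ with $\xi(0)=0$, and define $\xi^\circ$ in the same way from $J^\circ$. The entries of $\nabla Yu$ are $C_\alpha\xi(t)$. By \eqref{eq:Delta} and variation of constants,
$$C_\alpha\xi(t)=C_\alpha\xi^\circ(t)+\sum_{k<t}\sum_i\omega_{k,i}^\top\Delta_{k,i}F_i\xi^\circ(k),\qquad\omega_{k,i}=E_i^\top\Phi(t,k+1)^\top C_\alpha^\top.$$
Here $\omega_{k,i}$ is evaluated along the actual trajectory. We have
$$\sum_{k,i}\|\omega_{k,i}\|^2\le b^2,\qquad\sum_{k,i}\|F_i\xi^\circ(k)\|^2\le b^2,\qquad\sum_{k,i}\|\Delta_{k,i}\|^2\le b^4\big(\|g-g^\circ\|+\sqrt T\big)^2.$$
The numbers $C_\alpha\xi^\circ(t)$ and the vectors $F_i\xi^\circ(k)$, $i\in S$, are the blocks of $G_S(a+Qg^\circ)u$. For $i\notin S$ we have $\|\omega_{k,i}\|\le\cL_S(a+Qg)^{1/4}$. Applying the Cauchy--Schwarz inequality separately to $i\in S$ and $i\notin S$ gives
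$$|C_\alpha\xi(t)|\le3b\,\|G_S(a+Qg^\circ)u\|+b^3\cL_S(a+Qg)^{1/4}\big(\|g-g^\circ\|+\sqrt T\big).$$
Since $g^\circ$ is independent of $z$, we have $\EE\|G_S(a+Qg^\circ)u\|^2\le\|\Gamma^\top(\EE\cM_S)\Gamma\|$. The marginal law of $g$ is standard Gaussian, so H\"older's inequality and \eqref{eq:T2} yield
$$\EE\|\nabla Yu\|\le3b\sqrt D\,\|\Gamma^\top(\EE\cM_S)\Gamma\|^{1/2}+3b^5D\sigma^{-1}(\EE\cL_S)^{1/4}.$$
Substitution in \eqref{eq:reduce} proves the second bound.
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:noise})}
\emph{Rank.} We have $|S_j|\le DT\theta^{-c_1}$. The matrix $G_{S_j}$ has $D+n_0T|S_j|$ rows, each of norm at most $b^2$. Hence, for every $\varsigma$,
\begin{equation}\label{eq:trace}
\|\cM_{S_j}(\varsigma)\|_F\le\mathrm{Tr}\,\cM_{S_j}(\varsigma)\le H.
\end{equation}
In particular, $\EE\cM_{S_j}$ is an admissible choice of $\bar M_j$. At most $H/\theta$ eigenvalues are selected in step (3), so $\rank\Pi_j\le K:=TH/\theta$ for $j<j_*$.

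The matrix $Q_{j_*h}$ is the product of the $j_*$ factors $\Pi_j+\sqrt{1-h}(I-\Pi_j)$. Therefore all eigenvalues of $(1-h)^{-j_*}Q_{j_*h}^\top Q_{j_*h}$ are at least $1$, and their product is
$$(1-h)^{-\sum_{j<j_*}\rank\Pi_j}\le(1-h)^{-j_*K}.$$
At most $2K$ of them can exceed $(1-h)^{-j_*/2}$. Thus $Q_*=Q_{j_*h}\Pi_{j_*}$ has rank at most $2K$.

\emph{Information released by the freezing.} Write $\langle f\rangle_\tau$ for the integral of a function $f$ against $\mathcal N(a_\tau,Q_\tau Q_\tau^\top)$. In stage $j$,
$$Q_\tau Q_\tau^\top=Q_{jh}Q_{jh}^\top-(\tau-jh)\Gamma_j\Gamma_j^\top.$$
The covariance removed is exactly that of $a_\tau-a_{jh}$. Hence $\langle f\rangle_\tau$ is a martingale during the stage, for every bounded $f$ known at its beginning.

Let $\Psi_\tau$ be the right side of \eqref{eq:score} for the model $(a_\tau,Q_\tau)$, the matrix $\Gamma_j$ and the set $S_j$, with $S_{j_*}=\emptyset$. In the rest of this proof, $\EE$ refers to the randomness of the construction. For $j<j_*$, Lemma~\ref{lem:loc} and the martingale property give
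$$\EE\langle\cL_{S_j}\rangle_\tau\le\beta^4DT\theta.$$
The choice of $\Pi_j$ gives $\|\Gamma_j^\top\langle\cM_{S_j}\rangle_{jh}\Gamma_j\|\le2\theta$. Conditionally on the beginning of the stage, $\langle f\rangle_\tau$ is the conditional expectation of $f(a_{jh}+Q_{jh}g)$ given $W_\tau-W_{jh}$, where
$$g=(I-\Pi_j)(W_\tau-W_{jh})+\big(\Pi_j+\sqrt{1-(\tau-jh)}(I-\Pi_j)\big)g'$$
and $g'$ is an independent standard Gaussian vector. Apply (F3) to each entry of $\cM_{S_j}$ and use \eqref{eq:trace}. This gives
$$\EE\|\langle\cM_{S_j}\rangle_\tau-\langle\cM_{S_j}\rangle_{jh}\|_F^2\le hH^2=\theta^2,$$
and so $\EE\|\Gamma_j^\top\langle\cM_{S_j}\rangle_\tau\Gamma_j\|\le3\theta$. In the last stage, $\|\Gamma_{j_*}\|^2\le(1-h)^{j_*/2}\le\theta$. Since $\tau_*\le2\log(1/\theta)+2$, Jensen's inequality gives
\begin{equation}\label{eq:Psi}
\EE\int_0^{\tau_*}\Psi_\tau\,d\tau\le\Lambda^{c_3}\theta^{1/9},
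\end{equation}
with $c_3$ independent of $\theta$.

\emph{Likelihood ratios.} Put $\eta=\delta/20$. Let $U_0\subset U$ be a net of radius $\eta\sigma/(b^2\sqrt T)$ with $|U_0|\le(3b^2\sqrt T/(\eta\sigma))^m$. By \eqref{eq:lip} and \eqref{eq:KL}, rounding the values of a policy to $U_0$ changes its closed-loop law by at most $\eta/2$, for every noise model. Set
$$v=\frac{\eta^2}{2\log(|U_0|^T/\eta^2)}.$$
Then $\Lambda^{-c}\le v\le\eta$. We can therefore choose $\theta=\Lambda^{-c}$ so that the right side of \eqref{eq:Psi} is at most $v\eta^2$.

Fix a record $o=(z,\nu)\in\R^D\times U_0^T$. Let $p_\tau(o)=p_{a_\tau,Q_\tau}(z\,|\,\nu)>0$, and in stage $j$ let $\sco_\tau(o)=\Gamma_j^\top\nabla_a\log p_\tau(o)$. Both are continuous in $\tau$ on each closed stage. Inside a stage, $p_\tau(o)$ is a solution of the backward heat equation evaluated at $(\tau,W_\tau-W_{jh})$. It\^o's formula gives $dp_\tau=p_\tau\sco_\tau^\top dW_\tau$, that is,
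$$\log\frac{p_\tau(o)}{p_0(o)}=Z_\tau(o)-\frac12V_\tau(o),\qquad Z_\tau=\int_0^\tau\sco_{\tau'}^\top dW_{\tau'},\qquad V_\tau=\int_0^\tau\|\sco_{\tau'}\|^2d\tau'.$$
The first identity also provides a version of $Z$ that is jointly measurable in $o$. Let $\tau(o)$ be the first time at which $V_\tau(o)=v$, or $\tau_*$ if there is none. Let $\mathcal B$ be the random set of records with $\min_{\tau\le\tau(o)}Z_\tau(o)<-\eta$. By (F4), each record belongs to $\mathcal B$ with probability at most $\eta^2/|U_0|^T$. By Fubini's theorem and Markov's inequality, with probability at least $1-2\eta$ we have both
\begin{equation}\label{eq:good}
\sum_{\nu\in U_0^T}\int\mathbf 1_{\mathcal B}(z,\nu)\,p_0(z,\nu)\,dz\le\eta\qquad\text{and}\qquad\int_0^{\tau_*}\Psi_\tau\,d\tau\le v\eta.
\end{equation}

\emph{All policies at once.} Fix a realization of the construction satisfying \eqref{eq:good}. Now let $\pi$ be any $U_0$-valued policy, and write $o=(z,\pi(z))$. The first inequality in \eqref{eq:good} gives $\Law^\pi\{o\in\mathcal B\}\le\eta$. For $o\notin\mathcal B$ and $\tau\le\tau(o)$,
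$$p_\tau(o)\ge\exp(-\eta-v/2)\,p_0(o)\ge(1-2\eta)p_0(o)\ge p_0(o)/2.$$
Lemma~\ref{lem:score} holds for every policy at every $\tau$. Consequently,
$$v\,\Law^\pi\{o\notin\mathcal B,\ \tau(o)<\tau_*\}\le2\int_0^{\tau_*}\!\!\int\|\sco_\tau(o)\|^2p_\tau(o)\,dz\,d\tau\le2\int_0^{\tau_*}\Psi_\tau\,d\tau\le2v\eta.$$
Thus $p_{\tau_*}(o)\ge(1-2\eta)p_0(o)$ outside a set of $\Law^\pi$-probability at most $3\eta$. It follows that
$$\TV(\Law^\pi,\Law^\pi_{a_*,Q_*})=\int\big(p_0(o)-p_{\tau_*}(o)\big)_+dz\le5\eta.$$
For a general policy, rounding adds at most $\eta$, and $6\eta\le\delta/2$.
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:lin})}
Without changing the law of the noise, write $\varsigma(k)=a(k)+Q^{(k)}\hat\varsigma(k)$ with $Q^{(k)}\in\R^{r\times d_0}$ and $\|Q^{(k)}\|\le1$. We take $Q=\mathsf{diag}(Q^{(0)},\ldots,Q^{(T-1)})$ and $g=\hat\varsigma$. Let $\bar x$ be the trajectory generated by $(a,0)$, let $x$ be the one generated by $(a+Qg,\nu)$, and put $u(k)=[\nu(k);\hat\varsigma(k)]$.

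\emph{Linearization.} Differentiating along $(a+\lambda Qg,\lambda\nu)$ gives
$$v_i(t):=F_i(x(t)-\bar x(t))=\sum_{k<t}\int_0^1F_i\Phi^\lambda(t,k+1)\,d\lambda\ \big[B\ \ RQ^{(k)}\big]u(k).$$
Apply Lemma~\ref{lem:loc}(ii), with a parameter $\theta_1$, to every pair $k<t$ and every column of $[B\ \ RQ^{(k)}]/\beta$. Let $S$ be the union of the resulting sets, and let $\cL'(g)$ be the sum of the corresponding quantities $\sup_\nu\sum_{i\notin S}\|\omega_i\|^4$. With $d_1=T^2(m+d_0)$ we have $|S|\le d_1\theta_1^{-c_1}$ and $\EE\cL'\le d_1\theta_1$. The triangle inequality in $\ell^4$ gives, for all $t$ and $\nu$,
$$\Big(\sum_{i\notin S}\|v_i(t)\|^4\Big)^{1/2}\le\beta^2\|u\|_1^2\sqrt{\cL'}\le\beta^2d_1(T+\|g\|^2)\sqrt{\cL'}.$$

For $i\notin S$, replace $\varphi_i$ at time $t$ by its tangent map at $F_i\bar x(t)$. Denote the resulting trajectory and output by $\tilde x$ and $\tilde Y$. Tangent maps are $1$-Lipschitz, so the new drift is still $\kappa$-Lipschitz. Along $x$, the error made in $\varphi_i$ is at most $\beta\|v_i(t)\|^2/2$. Summing a geometric series, we obtain
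$$\sup_\nu\|Y-\tilde Y\|\le b^4\sqrt T\,d_1(T+\|g\|^2)\sqrt{\cL'}.$$
The expectation of the right side is at most $(\Lambda d_0)^c\sqrt{\theta_1}$. It is at most $\sigma\delta$ for a suitable $\theta_1=(\Lambda d_0)^{-c}$. By \eqref{eq:KL}, the two closed-loop laws then differ by at most $\delta/2$ for every policy.

\emph{Projection.} Put $A_k=A+\sum_{i\notin S}E_i\varphi_i'(F_i\bar x(k))F_i$ and $\bar v(k)=F_S\bar x(k)$. The deviation $\xi=\tilde x-\bar x$ starts at $0$ and satisfies
$$\xi(k+1)=A_k\xi(k)+E_S\big[\varphi_S(\bar v(k)+F_S\xi(k))-\varphi_S(\bar v(k))\big]+B\nu(k)+RQ^{(k)}\hat\varsigma(k).$$
Hence $\xi(k)\in\mathcal V_k$, where $\mathcal V_0=\{0\}$ and $\mathcal V_{k+1}=A_k\mathcal V_k+\mathrm{range}\,[E_S\ \ B\ \ RQ^{(k)}]$. Let the columns of $P$ be an orthonormal basis of $\mathcal V_1+\cdots+\mathcal V_T$. There are at most $T^2(n_0|S|+m+d_0)$ of them. Define
\begin{gather*}
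\hat A_k=P^\top A_kP,\qquad\hat E=P^\top E_S,\qquad\hat F=F_SP,\qquad\hat B=P^\top B,\\
\hat R_k=P^\top RQ^{(k)},\qquad\hat C=CP,\qquad\bar y(k)=C\bar x(k).
\end{gather*}
By induction, $\xi(k)=P\hat x(k)$ for $k\le T$, so the abstraction has exactly the output $\tilde Y$.

It remains to check the dissipation inequality. Given $\hat x$ and $p_S$, apply Assumption~\ref{as}(a) with $x=P\hat x$ and with $p_i=\varphi_i'(F_i\bar x(k))F_ix$ for $i\notin S$. Since $\|p_i\|\le\|F_ix\|$ for these indices,
$$\|A_kP\hat x+E_Sp_S\|^2+\|\hat F\hat x\|^2\le\kappa^2\|\hat x\|^2+\|p_S\|^2.$$
Multiplication by $P^\top$ does not increase norms, so all the requirements of Definition~\ref{def:abs} hold.
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:main})}
Existence follows by applying Theorem~\ref{thm:lin} to the model produced by Theorem~\ref{thm:noise}.

For the algorithm, note that there are at most $\Lambda^c$ stages and that only the increment of $W$ over each stage has to be sampled. Apart from simulation and linear algebra, the construction uses at most $\Lambda^c$ expectations, of two kinds.

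The first kind is the weight vector $(w_i)$ of Lemma~\ref{lem:loc}. It is the mean of $(\rho_i(g))$, with an additional uniform sample of $\lambda$ in case (ii). The sum over chains defining $\rho_i$ is computed in polynomial time by recursion on the last element of the chain. An estimate of $(w_i)$ with error at most $\theta'/3$, thresholded at $2\theta'/3$, gives a set satisfying \eqref{eq:thr}. The second kind is $\EE\cM_{S_j}$. By \eqref{eq:trace}, an empirical mean with Frobenius error at most $\theta$ is an admissible $\bar M_j$.

By \eqref{eq:ell}, \eqref{eq:rho} and \eqref{eq:trace}, all samples have Euclidean or Frobenius norm at most $\Lambda^c$, and all tolerances are at least $\Lambda^{-c}$. By Chebyshev's inequality, $\Lambda^c$ fresh samples per expectation make the probability that any estimate fails at most $\delta/2$. The preceding proofs apply to the idealized procedure in which a failed estimate is replaced by its exact value, since its choices do not depend on future increments of $W$. The algorithm agrees with that procedure with probability at least $1-\delta/2$, so it succeeds with probability at least $1-\delta$.
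\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:lower})}
\emph{A counting bound.} Consider $2^M$ systems with $R=0$ and the following properties:
\begin{itemize}
\item Their nonlinearities are translates of at most two fixed $1$-Lipschitz functions. Each of the two either has period at most $1$, or is affine on $(-\infty,0]$ and on $[1,\infty)$.
\item Each system has $|y(T)|\le1$ under zero input.
\item Any two systems have outputs $y(T)$ at least $4\sigma$ apart under some open-loop input.
\end{itemize}
We claim that if all of them have sparse abstractions of accuracy $1/4$ and size at most $d$, where $d\ge1$, then
\begin{equation}\label{eq:count}
M=O\big(Td^2\log(2dT/\sigma)\big).
\end{equation}

Gaussian laws of variance $\sigma^2$ whose means are $4\sigma$ apart have total variation distance above $0.95$. So, for any two of the abstractions, some open-loop input makes the laws of the last measurement differ by more than $0.45$.

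The event $\{\|\hat\varsigma\|\le10\sqrt{dT}\}$ has probability at least $0.99$. On it, contraction gives $\|\hat x(k)\|\le R_0:=44\sqrt{dT}$ for all inputs. Absorb the translations into the offsets $\bar v_i(k)$. By periodicity or affinity, these offsets can be moved into $[-R_0-1,R_0+1]$ without changing any trajectory on this event. Accuracy under zero input forces $|\bar y(T)|=O(R_0)$.

On this event, $\hat y(T)$ is thus described by at most $(d+1)^32^d$ choices of dimensions and types of nonlinearities, and by $O(Td^2)$ real parameters of magnitude $O(R_0)$. Suppose that two abstractions share the discrete choices and that their parameters differ by at most $\epsilon$. By contraction, their outputs under the same noise differ by $O(dR_0\epsilon)$ on the event. If $\epsilon$ is a small constant multiple of $\sigma/(dR_0)$, this difference is at most $\sigma/2$. The laws of the last measurement then differ by at most $0.01+1/4<0.45$. Hence different systems occupy different cells of an $\epsilon$-grid of parameters, which proves \eqref{eq:count}.

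\emph{The networks.} Both families start at $0$ and have the form
\begin{gather*}
x^0_1(k+1)=\nu(k),\qquad x^0_{j+1}(k+1)=x^0_j(k)/4\quad(1\le j<L),\\
x^1(k+1)=\varphi^1\big(W_1x^0(k)/4\big),\qquad x^2(k+1)=\varphi^2\big(W_2x^1(k)/4\big),
\end{gather*}
with componentwise $1$-Lipschitz maps $\varphi^1,\varphi^2$ and $\|W_1\|,\|W_2\|,\|C\|\le1$. The left side of Assumption~\ref{as}(a) is at most $\|x\|^2/8+\|p\|^2$, so (a), (b) and (d) hold.

\emph{Part (i).} Take $L=1$, omit $x^2$, and let $W_1$ be the column with $M$ entries equal to $M^{-1/2}$. Put
$$\chi(v)=\int_0^v\min\{1,u_+\}\,du,\qquad\varphi^1_i(v)=\chi\Big(v-\frac{i-1}{4M^{3/2}}\Big).$$
Then (c) holds. For $s\in\{0,1\}^M$ let $y=M^{-1/2}\sum_is_ix^1_i$, so that
$$y(2)=\frac1{32M^{3/2}}\sum_{i=1}^Ms_i\Big(\nu(0)-\frac{i-1}M\Big)_+^2.$$
If two patterns $s$ first differ at index $i$, their outputs at $\nu(0)=i/M$ differ by $M^{-7/2}/32$. Take $\sigma=M^{-7/2}/128$. Since $2/7>1/4$, \eqref{eq:count} excludes $d\le\sigma^{-1/8}$ for large $M$.

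\emph{Part (ii).} Put $K=4^L$, $\mathcal G=\{0,\ldots,K-1\}^L$, $M=|\mathcal G|=4^{L^2}$ and $T=L+2$. For every $u\in\mathcal G$, some admissible input gives $x^0(L)=u/K^2$. Let $W_1$ have the rows $w^\top/(K\sqrt{LM})$, $w\in\mathcal G$, so that $\|W_1\|_F\le1$. With $\Omega=8\pi K^2\sqrt{LM}$, let every component of $\varphi^1$ be $(\cos\Omega v+\sin\Omega v)/(2\Omega)$. Then $x^1(L+1)=\alpha e_u$, where $\alpha=\sqrt M/(2\Omega)$ and
$$e_u=M^{-1/2}\Big(\cos\frac{2\pi w^\top u}K+\sin\frac{2\pi w^\top u}K\Big)_{w\in\mathcal G}.$$
The vectors $e_u$ are orthonormal. Since $M$ is a power of $2$, there is also an orthonormal Hadamard basis $(e'_u)_{u\in\mathcal G}$ with entries $\pm M^{-1/2}$.

For $s\in\{0,1\}^{\mathcal G}$ take $W_2=\sum_us_ue'_ue_u^\top$. Let $\varphi^2$ be the componentwise absolute value, and put $y=M^{-1/2}\sum_ix^2_i$. The input associated with $u$ gives $y(T)=s_u\alpha/4$. Thus \eqref{eq:count} applies with $\sigma=\alpha/16=16^{-L}/(256\pi\sqrt L)$, and it excludes $d\le2^{L^2/2}$ for large $L$. Since $\log(1/\sigma)$ is of order $L$, the claim follows.
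\end{proof}

\begin{proof}\textbf{(Proposition~\ref{prop:coupling})}
Write $g=\varsigma(0)$ and $y=y(2)=N^{-1/2}\sum_i\cos g_i$. Let $\Pi$ be the orthogonal projection onto the row space of $L$. Put $g'=\Pi g+(I-\Pi)g''$, where $g''$ is a standard Gaussian vector independent of $(g,\zeta)$, and let $y'=N^{-1/2}\sum_i\cos g_i'$. Then $(y,\hat y)$ and $(y',\hat y)$ have the same law.

Let $v=\Var\cos g_1=e^{-1}(\cosh1-1)<1/5$. The variables $g_i$ and $g'_j$ have correlation $\Pi_{ij}$, so
$$\mathrm{Cov}(\cos g_i,\cos g'_j)=e^{-1}(\cosh\Pi_{ij}-1)\le v\,\Pi_{ij}^2.$$
Since $\sum_{i,j}\Pi_{ij}^2=\rank L\le N/2$, we get $\EE(y-y')^2\ge v$. Also $\EE(y-\EE y)^4\le3v^2+4v\le1$, and hence $\EE(y-y')^4\le16$. The Paley--Zygmund inequality gives $\PP\{(y-y')^2\ge v/2\}\ge v^2/64$. On that event, one of $y$ and $y'$ is at distance at least $\sqrt{v/8}$ from $\hat y$. The claim follows with $\varepsilon_0=\sqrt{v/8}$ and $\delta_0=v^2/128$.
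\end{proof}

\end{document}
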